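# Acceleration for Nonconvex Separable Regularizers: Piecewise Convexity of the Moreau Envelope Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many problems in statistics and machine learning add a nonconvex separable regularizer to an $L$-smooth convex loss. Yang and Li (2023) obtained a locally accelerated rate when the regularizer is piecewise convex. This paper studies the converse question: which regularizers admit acceleration at all? To every proper, lower semicontinuous regularizer bounded from below we attach a threshold $\rho_*$, at which its Moreau envelope stops being piecewise convex. If $L<\rho_*$, an $\varepsilon$-approximate fixed point of proximal gradient descent with any step size below $1/L$ can be found with $O(\varepsilon^{-1})$ gradients, in every dimension. If $L>\rho_*$, every randomized algorithm needs $\Omega(\varepsilon^{-2})$ gradients for step sizes close to $1/L$. A third exponent, $3/2$, appears at the step size $1/L$. For the MCP and SCAD penalties with concavity $\ell$, the complexity of ordinary $\varepsilon$-stationarity is $\Theta(\varepsilon^{-1})$, $\Theta(\varepsilon^{-3/2})$ or $\Theta(\varepsilon^{-2})$ according as $L<\ell$, $L=\ell$ or $L>\ell$.

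## 1 INTRODUCTION

We consider
$$\min_{x\in\mathbb R^d}F(x)=g(x)+\sum_{i=1}^d f(x_i),\tag{1}$$
where $g$ is convex and smooth and $f$ is a known univariate function. For convex $f$, acceleration reduces the cost of an $\varepsilon$-stationary point from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-1})$ gradients. Yang and Li (2023) brought acceleration to a class of nonconvex $f$: those with finitely many convex pieces, separated by jumps or by drops in slope.

Is such structure only a convenience of the analysis, or does acceleration require it? We show that it is required, once it is imposed on the Moreau envelope of $f$. For $\rho>0$ let
$$\varphi_\rho(u)=\min_x\Big\{f(x)+\frac\rho2(x-u)^2\Big\},$$
and let $P_\rho(u)$ be the set of minimizers.

**Definition 1.1.** The envelope $\varphi_\rho$ is *uniformly piecewise convex* (UPC) if it is convex on each interval cut out by a locally finite set of breakpoints $q$, and
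$$C_\rho:=\inf_q\{\varphi_\rho'(q^-)-\varphi_\rho'(q^+)\}>0.$$
If there are no breakpoints, $C_\rho=\infty$. The *threshold* of $f$ is $\rho_*=\sup\{\rho:\varphi_\rho\text{ is UPC}\}$, with $\sup\emptyset=0$.

**Example 1.2.** (1) If $\mathbb R$ is partitioned into finitely many intervals on which $f$ is convex, then $\rho_*=\infty$. This covers the capped-$\ell^1$, indicator and $\ell^0$ penalties.

(2) MCP (Zhang, 2010) and SCAD (Fan and Li, 2001) have the form
$$f(x)=\int_0^{|x|}\min\{\lambda,\ \ell(a-t)_+\}\,dt,\qquad \lambda,\ell>0,\quad a\ge\lambda/\ell,\tag{2}$$
with $a=\lambda/\ell$ and $a=\lambda+\lambda/\ell$ respectively. Here $\rho_*=\ell$, and $\varphi_\ell$ is UPC with $C_\ell=\lambda$.

Both claims are verified in Section B.6.

### 1.1 Main Assumption

**Assumption 1.** (a) $g$ is convex, $\nabla g$ is $L$-Lipschitz, and the given initial point satisfies $F(x^0)-\inf F\le\Delta$. (b) $f:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and bounded from below.

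This assumption holds throughout. Some lower bounds also require an *affine tail*, meaning that $f$ is affine on a half-line. All the named penalties in Example 1.2 have one.

For some regularizers, such as $\ell^0$, the origin is always a critical point. We therefore work with a scale of stationarity notions. For $f(x)<\infty$, the level proximal subdifferential (see Wang and Wang, 2023) is
$$\partial_\rho f(x)=\Big\{p: f(y)\ge f(x)+p(y-x)-\frac\rho2(y-x)^2\ \text{ for all }y\Big\}.$$
Let $\partial_\infty f$ be the limiting subdifferential. These sets increase with $\rho$.

**Definition 1.3.** For $\rho\in[L,\infty]$, a point $x$ is *$(\varepsilon,\rho)$-stationary* if $\|\nabla g(x)+p\|\le\varepsilon$ for some $p$ with $p_i\in\partial_\rho f(x_i)$ for all $i$. The complexity $\mathsf Q_\rho(\varepsilon)$ is the least number of queries to $(g,\nabla g)$ with which a randomized algorithm returns such a point with probability at least $1/2$, for every $d$, $g$ and $x^0$ satisfying Assumption 1. Computations with $f$ are free.

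For $\rho=\infty$ this is the ordinary condition $\operatorname{dist}(0,\partial F(x))\le\varepsilon$. For finite $\rho$, it says that $x$ is a fixed point of proximal gradient descent (PGD) with step size $1/\rho$, after the gradient is perturbed by at most $\varepsilon$. This is an approximate form of the $L$-stationarity of Beck and Eldar (2013). Note that $\mathsf Q_\rho$ is nonincreasing in $\rho$.

### 1.2 Main Results and Contributions

1. **A characterization of acceleration.** If $L<\rho_*$, then $\mathsf Q_\rho=O(\varepsilon^{-1})$ for all $\rho>L$. If $L>\rho_*$, then $\mathsf Q_\rho=\Theta(\varepsilon^{-2})$ for all $\rho\ge L$ close to $L$ (Theorem 4.7). In the second case, convexity of the loss does not improve the exponent at all.

2. **A third exponent.** At the step size $1/L$, a kink of a UPC envelope gives complexity $\Theta(\varepsilon^{-3/2})$ when $f$ has an affine tail. MCP and SCAD display all three exponents for ordinary stationarity (Corollary 4.8).

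3. **A direct converse for Lipschitz, piecewise $C^2$ regularizers.** Ordinary stationary points can be found with $o(\varepsilon^{-2})$ gradients for all $L$ if and only if $f$ itself is piecewise convex (Corollary 4.9).

Our algorithm takes two ideas from Yang and Li (2023): convex surrogates for the pieces, and a guaranteed decrease whenever the pieces change. Their $O(1/k^2)$ rate starts after an unspecified number of iterations and assumes nonvanishing gradients at continuous endpoints. Our bounds are global and need no such assumption. Jumps of thresholding operators were used earlier to prove finite identification (Fornasier and Ward, 2010; Zeng et al., 2014). For MCP and SCAD with general convex losses, the accelerated guarantees known to us have order $\varepsilon^{-2}$ (Ghadimi and Lan, 2016; Kong et al., 2019; Yang et al., 2020).

Another line of work proves lower bounds for smooth nonconvex functions (Carmon et al., 2020, 2021; Zhou, 2026), or for a nonconvex smooth term plus a convex one (Hamaguchi et al., 2026). There the adversary designs the nonconvexity. Here it is a fixed, known and possibly discontinuous function of each coordinate, and the adversary controls only a convex function. We borrow chains and random hidden directions from Woodworth and Srebro (2016) and Carmon et al. The smoothing of a piecewise linear hard function follows Guzmán and Nemirovski (2015). To our knowledge, the classification and the exponent $3/2$ for (1) are new.

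### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Asymptotic notation refers to $\varepsilon\to0$ with $f,L,\Delta,\rho$ fixed.

## 2 Roadmap to the Classification

If the envelope is UPC, we alternate a PGD step with an accelerated convex solve on the current pieces. Every unsuccessful round decreases $F$ by a definite amount. This amount is constant when $\rho>L$ and has order $\varepsilon$ when $\rho=L$, which gives the exponents $1$ and $3/2$.

For the lower bounds we locate a *switch* in the envelope: a low barrier followed by a steep descent. Convex couplings let each switch push the next one over its barrier, so no point is stationary until the last switch has moved. Each switch is hidden among many decoy coordinates. Above the threshold there are switches releasing energy $O(\varepsilon^2)$, so $\Omega(\varepsilon^{-2})$ of them fit into the gap $\Delta$. A kink gives switches releasing energy $O(\varepsilon)$, and a convex chain of length $\Omega(\varepsilon^{-1/2})$ can be placed between consecutive ones.

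## 3 ALGORITHMS

In this section $L\le\rho<\infty$, the envelope $\varphi=\varphi_\rho$ is UPC with closed pieces $U_m$, and $C=C_\rho$.

### 3.1 Construction of the Surrogate Functions

Let $\psi_m=\varphi$ on $U_m$. Beyond a finite endpoint $q$ of $U_m$, set
$$\psi_m(u)=\varphi(q)+s(u-q)+\frac\rho2(u-q)^2,$$
where $s$ is the derivative of $\varphi$ at $q$ from inside $U_m$. Since $\varphi-\rho u^2/2$ is concave, $\psi_m$ is convex with $\rho$-Lipschitz derivative. It is therefore the Moreau envelope at level $\rho$ of a closed convex function $f_m$, the *surrogate*. The proximal mapping of $f_m$ is $R_m(u)=u-\psi_m'(u)/\rho$.

**Lemma 3.1.**

1. $R_m(u)=R_m(\operatorname{proj}_{U_m}u)$ for all $u$.
2. $R_m(u)\in P_\rho(u)$ for $u\in U_m$, and $f_m=f$ on the range of $R_m$.
3. If $u\notin U_m$, then $\psi_m(u)\ge\varphi(u)+C\operatorname{dist}(u,U_m)$, and $P_\rho(u)$ is at distance at least $C/\rho$ from the range of $R_m$.

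### 3.2 Accelerated Descent on the Pieces of the Envelope

The inner solver is FISTA-G (Lee et al., 2021). Its guarantee, with an absolute constant $c_0$, is stated in Section A.2. Put
$$\kappa=\min\Big\{\Delta,\ \frac{C\varepsilon}{2\rho}+\frac{(\rho-L)C^2}{2\rho^2}\Big\},\qquad \mu=\frac{\varepsilon^2}{64\kappa},$$
with $\kappa=\Delta$ if $C=\infty$.

**Algorithm 1.** Set $z=x^0$ and repeat:

1. Let $v=z-\nabla g(z)/\rho$. Choose $m_i$ with $v_i\in U_{m_i}$, and set $x_i=R_{m_i}(v_i)$ and $U=\prod_iU_{m_i}$.
2. Starting from $x$, run $\lceil\sqrt{c_0L/\mu}\,\rceil$ iterations of FISTA-G on
$$\Psi(w)=g(w)+\sum_if_{m_i}(w_i)+\frac\mu2\|w-x\|^2.$$
This gives a new $z$ and a subgradient $\xi=\nabla g(z)+p+\mu(z-x)$, where $p_i\in\partial f_{m_i}(z_i)$.
3. Set $\bar p=\rho\,(\operatorname{proj}_U(z+p/\rho)-z)$. If $\|\nabla g(z)+\bar p\|\le\varepsilon$, return $z$.

## 4 Complexity Analysis

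All proofs are in Appendix B. We begin with the upper bound.

**Theorem 4.1.** Algorithm 1 returns an $(\varepsilon,\rho)$-stationary point. Its number of queries is at most an absolute constant times
$$\frac\Delta\kappa\Big(1+\frac{\sqrt{L\kappa}}{\varepsilon}\Big).$$

The next definition describes the failure of piecewise convexity.

**Definition 4.2.** The function $f$ *folds* at level $\rho$ if there are $\ell>0$, $p_k\in\partial_\rho f(x_k)$ and $q_k\in\partial_\rho f(y_k)$ with $0<y_k-x_k\to0$ and $p_k-q_k\ge\ell(y_k-x_k)$.

**Lemma 4.3.** If $\varphi_\rho$ is not UPC, then $f$ folds at level $\rho$. If $f$ folds at level $\rho$, then $\varphi_{\rho'}$ is not UPC for any $\rho'>\rho$. Hence $\varphi_\rho$ is UPC for every $\rho<\rho_*$.

Dividing $f,g,\Delta,\varepsilon,\rho$ by $L$ leaves the complexity unchanged, so the next three statements take $L=1$. Write $\varphi=\varphi_1$ and, for $\rho\in[1,\infty]$,
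$$\Pi_\rho(u)=\{p:p\in\partial_\rho f(u-p)\}.$$
This set contains $\varphi'(u^\pm)$. We call $\Pi_\rho$ *flat* if it equals a fixed singleton $\{p^\circ\}$ on a half-line.

**Definition 4.4.** Given $n\ge1$ and $\bar u,\bar p\in\mathbb R$, a *force at $t$* is any number
$$\pi=\frac1{\sqrt n}\sum_{i=1}^n(p_i-e_i-\bar p),\qquad \|e\|\le\varepsilon,\quad p_i\in\Pi_\rho\big(\bar u+t/\sqrt n+e_i\big).$$
Let $V(t)=n\varphi(\bar u+t/\sqrt n)-\sqrt n\,\bar p\,t$. These data form an *$\varepsilon$-switch* with parameters $r,b>0$, $\theta\in(0,1/4]$ and $E\ge br$ if, for some $\tau\in(0,r/4]$:

- (S1) every force at $t\in[0,\tau]$ is positive;
- (S2) every force at $t\in[0,r]$ is at most $b$;
- (S3) every force at $t\in[(1-\theta)r,r]$ is at most $-12b/\theta$;
- (S4) $V(t)\ge V(0)-E$ on $[0,r]$.

**Lemma 4.5 (Lower bounds from switches).** In (i) and (ii), suppose that an $\varepsilon$-switch exists and $\Delta\ge26E$.

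- (i) If $b\le r/16$, then $\mathsf Q_\rho(\varepsilon)\ge\Delta/(2E)$.
- (ii) If $\Pi_\rho$ is flat and $T:=\lfloor\theta\sqrt{br}/(100\varepsilon)\rfloor\ge2$, then $\mathsf Q_\rho(\varepsilon)\ge T\Delta/(4E)$.
- (iii) If $\Pi_\rho$ is flat, then $\mathsf Q_\rho(\varepsilon)\ge\lfloor\sqrt{\Delta/160}/\varepsilon\rfloor$.

**Lemma 4.6 (Folding gives switches at every scale).** Suppose that $f$ folds at a level $\rho_0<1$. Then there are $\rho_1>1$ and $E_0<\infty$ such that, for every $\varepsilon>0$, $\Pi_{\rho_1}$ has an $\varepsilon$-switch with $b\le r/16$ and $E\le E_0\varepsilon^2$.

These results lead to the main theorem.

**Theorem 4.7 (Classification).** Let Assumption 1 hold.

- (a) If $L<\rho_*$, then $\mathsf Q_\rho(\varepsilon)=O(\varepsilon^{-1})$ for every $\rho\in(L,\infty]$. This order is tight if $f$ is Lipschitz and has an affine tail.
- (b) If $\varphi_L$ is UPC, in particular if $L<\rho_*$, then $\mathsf Q_L(\varepsilon)=O(\varepsilon^{-3/2})$. If moreover $\varphi_L$ is not convex and $f$ has an affine tail, then for all small $\varepsilon$, $\mathsf Q_L(\varepsilon)$ is within absolute constant factors of
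$$\frac{L\Delta}{\sqrt{C_L}\;\varepsilon^{3/2}}.$$
- (c) If $L>\rho_*$, there is $\rho_1>L$ such that $\mathsf Q_\rho(\varepsilon)=\Theta(\varepsilon^{-2})$ for every $\rho\in[L,\rho_1]$.

In particular, $\mathsf Q_\rho=o(\varepsilon^{-2})$ holds for all pairs $0<L<\rho$ if and only if every Moreau envelope of $f$ is UPC. In that case $\mathsf Q_\rho=O(\varepsilon^{-1})$ for all such pairs.

The two corollaries concern ordinary stationarity.

**Corollary 4.8 (MCP and SCAD).** For the penalty (2),
$$\mathsf Q_\infty(\varepsilon)=\begin{cases}\Theta(\varepsilon^{-1}),&L<\ell,\\ \Theta(\varepsilon^{-3/2}),&L=\ell,\\ \Theta(\varepsilon^{-2}),&L>\ell.\end{cases}$$

Thus a sufficiently concave penalty makes stationary points easier to find than a mildly concave one.

**Corollary 4.9.** Let $f$ be Lipschitz, and $C^2$ outside a finite set. If $f$ has finitely many convex pieces covering $\mathbb R$, then $\mathsf Q_\infty=O(\varepsilon^{-1})$ for every $L$. Otherwise $\mathsf Q_\infty=\Theta(\varepsilon^{-2})$ for all sufficiently large $L$.

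**Remark 4.10.** Part (c) cannot be extended to $\rho=\infty$ in general. The function $|x|^{1/2}$ folds at every level, at points far from the origin, but $\partial_\infty f(0)=\mathbb R$. Likewise, the lower bounds in (a) and (b) need some condition on $f$, because strongly convex pieces allow linearly convergent inner solves. As usual, the hard instances, including their dimension and initial point, depend on $\varepsilon$.

## 5 CONCLUSION

Piecewise convexity of the Moreau envelope determines whether convexity of the loss can be exploited in problem (1). Two questions remain open for arbitrary regularizers: the complexity at $L=\rho_*$, and the largest range of $\rho$ in Theorem 4.7(c). Corollary 4.8 settles both for MCP and SCAD.

## A Background

### A.1 The Moreau Envelope

We use the following standard facts (Rockafellar and Wets, 1998). The mapping $P_\rho$ is monotone with nonempty compact values, and $p\in\partial_\rho f(x)$ if and only if $x\in P_\rho(x+p/\rho)$. The function $\varphi_\rho(u)-\rho u^2/2$ is concave, and
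$$\varphi_\rho'(u^-)=\rho(u-\min P_\rho(u)),\qquad\varphi_\rho'(u^+)=\rho(u-\max P_\rho(u)).\tag{3}$$

### A.2 PGD and FISTA-G

Let $\rho\ge L$, $v=z-\nabla g(z)/\rho$ and $x_i^+\in P_\rho(v_i)$. The descent lemma gives
$$F(z)-F(x^+)\ge\sum_i\Big[f(z_i)+\frac\rho2(z_i-v_i)^2-\varphi_\rho(v_i)\Big]+\frac{\rho-L}2\|x^+-z\|^2\ge0.\tag{4}$$

For $\rho=L$, put $\Phi=\frac L2\|\cdot\|^2-g$, which is convex and $L$-smooth. The vector $p=L(v-x^+)$ satisfies $p_i\in\partial_Lf(x_i^+)$ and $\nabla g(x^+)+p=\nabla\Phi(z)-\nabla\Phi(x^+)$. Since $x^+$ minimizes $F+\Phi-\langle\nabla\Phi(z),\cdot\rangle$,
$$F(z)-F(x^+)\ge\Phi(x^+)-\Phi(z)-\langle\nabla\Phi(z),x^+-z\rangle\ge\frac1{2L}\|\nabla g(x^+)+p\|^2.$$
Hence, for every $f$,
$$\mathsf Q_L(\varepsilon)\le2L\Delta/\varepsilon^2+2.\tag{5}$$

**FISTA-G (Lee et al., 2021).** There is an absolute constant $c_0$ with the following property. Let $\Psi=g+h$ have a minimizer, where $g$ is convex and $L$-smooth and $h$ is closed, proper and convex. From $x$, $K$ iterations use $O(K)$ gradients of $g$ and proximal steps for $h$. They yield $z$ and $\xi\in\partial\Psi(z)$ with
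$$\|\xi\|^2\le c_0L\,(\Psi(x)-\min\Psi)/K^2.$$

## B Proofs

### B.1 Proof of Lemma 3.1

Part 1 holds because $\psi_m''=\rho$ outside $U_m$. For $u\in U_m$, (3) gives $x=R_m(u)\in P_\rho(u)$. Both $f_m(x)$ and $f(x)$ equal $\varphi(u)-\frac\rho2(x-u)^2$, which proves part 2.

For part 3, let $u>q$, where $q$ is the right endpoint of $U_m$. The other side is symmetric. Concavity of $\varphi-\rho u^2/2$ gives
$$\varphi(u)\le\varphi(q)+\varphi'(q^+)(u-q)+\frac\rho2(u-q)^2\le\psi_m(u)-C(u-q).$$
Also $\min P_\rho(u)\ge\max P_\rho(q)\ge R_m(q)+C/\rho$, and $R_m(q)$ is the largest value of $R_m$. ∎

### B.2 Proof of Theorem 4.1

Consider one round, and let $u=z+p/\rho$ and $\zeta=\nabla g(z)+p$ after step 2. We have $z_i=R_{m_i}(u_i)$. By Lemma 3.1, $\bar p_i\in\partial_\rho f(z_i)$, so a returned point is $(\varepsilon,\rho)$-stationary. The same lemma shows that $f_{m_i}=f$ at $x_i$ and at $z_i$.

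The inner solver gives $\|\xi\|^2\le\mu(\Psi(x)-\min\Psi)$, and strong convexity gives $\Psi(z)-\min\Psi\le\|\xi\|^2/(2\mu)$. Thus $\Psi(x)-\Psi(z)\ge\|\xi\|^2/(2\mu)$, and
$$F(x)-F(z)\ge\frac{\|\xi\|^2+\|\mu(z-x)\|^2}{2\mu}\ge\frac{\|\zeta\|^2}{4\mu}.\tag{6}$$

Suppose the round does not terminate. Let $v=u-\zeta/\rho$ and $x^+$ be the points computed in the next step 1. We claim that $F(x^+)\le F(x)-\kappa$. If $\|\zeta\|>\varepsilon/4$, this follows from (6) and (4). Otherwise
$$\varepsilon<\|\nabla g(z)+\bar p\|\le\|\zeta\|+\rho\operatorname{dist}(u,U)\le2\|\zeta\|+\rho\operatorname{dist}(v,U),$$
so $\operatorname{dist}(v,U)>\varepsilon/(2\rho)$. Since $f(z_i)+\frac\rho2(z_i-v_i)^2\ge\psi_{m_i}(v_i)$, inequality (4) and Lemma 3.1(3) give
$$F(z)-F(x^+)\ge C\operatorname{dist}(v,U)+\frac{\rho-L}{2}\Big(\frac C\rho\Big)^2\ge\kappa.$$
Together with (6), this proves the claim. There are at most $1+\Delta/\kappa\le2\Delta/\kappa$ rounds, and each uses $O(1+\sqrt{L/\mu})$ queries. ∎

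### B.3 Proof of Lemma 4.3

Suppose $f$ does not fold at level $\rho$. Then for every $\eta\in(0,1)$ there is $\delta(\eta)>0$ such that
$$x\in P_\rho(u),\ \ y\in P_\rho(v),\ \ 0<y-x<\delta(\eta)\quad\Longrightarrow\quad(1-\eta)(y-x)<v-u.$$
Taking $u=v$ shows that every jump of $P_\rho$ has size at least $\delta(1/2)$. By monotonicity, the jump points are locally finite. Between them $P_\rho$ is continuous and locally $(1-\eta)^{-1}$-Lipschitz for every $\eta$, hence $1$-Lipschitz. By (3), $\varphi_\rho$ is UPC.

Now suppose $f$ folds at level $\rho<\rho'$. Put $u_k=x_k+p_k/\rho'$ and $v_k=y_k+q_k/\rho'$. Since $\rho<\rho'$, we have $P_{\rho'}(u_k)=\{x_k\}$ and $P_{\rho'}(v_k)=\{y_k\}$. Therefore $u_k<v_k$ and $\varphi_{\rho'}'(u_k)=p_k>q_k=\varphi_{\rho'}'(v_k)$. If $\varphi_{\rho'}$ were UPC, a breakpoint would lie between $u_k$ and $v_k$. This would force $y_k-x_k\ge C_{\rho'}/\rho'$ for all $k$, a contradiction. ∎

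### B.4 Proof of Lemma 4.5

We prove (i) and (ii) together. In case (i), set $T=1$ and omit the variable $y$ throughout.

**Step 1: the instance.** Let $N=\lfloor\Delta/E\rfloor-12\ge\Delta/(2E)$, and put
$$\gamma=\sqrt{\frac{4br}{5T}},\qquad\beta=5\gamma,\qquad B=\frac{T\beta}r,\qquad A=\frac{3B}\theta,\qquad R=\frac{13Nbr}\varepsilon.$$
Then $T\beta\gamma=4br$, $B\gamma=4b$ and $A\gamma=12b/\theta$.

Let $D$ be large. Independently draw uniform indices $a_1,\dots,a_N\in[D]$ and a uniformly random orthonormal family $v_{j,i}\in\mathbb R^D$, for $j\in[N]$ and $i\in[T-1]$. For $s\in\mathbb R^{N\times D}$ and $y\in\mathbb R^D$, write $\sigma_0=r$, $\sigma_j=s_{j,a_j}$, and
$$z_{j,0}=A\big(\sigma_{j-1}-(1-\theta)r\big),\qquad z_{j,i}=\langle v_{j,i},y\rangle\quad(0<i<T),\qquad z_{j,T}=B\sigma_j.$$
Define
$$H(s,y)=\gamma\sum_{j=1}^N\sum_{i=1}^T(z_{j,i-1}-z_{j,i}-\beta)_+.$$
We call the summands *links*, and those with first index $j$ form *stage* $j$. Let $G=H+\varepsilon\|y\|^2/R$ when $\|y\|\le R$ and every row $s_j$ lies in
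$$S_j=\Big\{w\in\mathbb R^D_{\ge0}:\ \sum_aw_a\le r,\ \ w_a\le\tau\text{ for }a\ne a_j\Big\}.$$
Let $G=+\infty$ otherwise.

Choose $u^\circ$ so that $\Pi_\rho=\{p^\circ\}$ within distance $R+\varepsilon$ of $u^\circ$. Let $u(s,y)$ consist of $n$ copies of $\bar u+s_{j,a}/\sqrt n$ for each $(j,a)$, followed by $u^\circ\mathbf 1+y$. This map is an affine isometric embedding. Let $c$ have entries $\bar p$ on the first group of coordinates and $p^\circ$ on the second. Set
$$g(x)=\min_{s,y}\Big\{G(s,y)-\langle c,u(s,y)\rangle+\tfrac12\|x-u(s,y)\|^2\Big\}.\tag{7}$$
As the Moreau envelope of a closed convex function, $g$ is convex and $1$-smooth. Choose $x^0_i\in P_1(u(0,0)_i)$, which does not depend on the random data.

Minimizing over $x$ first shows that, up to an additive constant, $\inf F$ is the minimum of $G(s,y)+\sum_{j,a}V(s_{j,a})$. With the same constant, $F(x^0)$ is at most the value of this function at $(0,0)$. We have $G\ge0$ and $G(0,0)\le3T\beta\gamma=12br$. The derivative $V'(t^+)$ is a force, so (S1) gives $V\ge V(0)$ on $[0,\tau]$. By (S4),
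$$F(x^0)-\inf F\le12br+NE\le\Delta.$$

**Step 2: if $x$ is $(\varepsilon,\rho)$-stationary, the minimizer in (7) has $\sigma_N=r$.** Let $(s,y)$ be that minimizer and $u=u(s,y)$, so $\nabla g(x)=x-u$. Take $p$ from Definition 1.3 and put $e=\nabla g(x)+p$. Then $x+p=u+e$, so $p_i\in\Pi_\rho(u_i+e_i)$. Optimality in (7) reads
$$(-\pi,e^y)\in\partial G(s,y),\tag{8}$$
where $\pi_{j,a}$ is a force at $s_{j,a}$ and $e^y$ is the last part of $e$. Let $\alpha_{j,i}\in[0,\gamma]$ be the multipliers of the links in (8), and put $\alpha_{N+1,1}=0$. A link with positive argument has multiplier $\gamma$, and one with negative argument has multiplier $0$.

If $s_{j,a}>0$ for some $a\ne a_j$, this entry can be decreased without changing $G$. Then (8) gives $\pi_{j,a}\le0$, contrary to (S1). So all such entries vanish.

The $y$-part of (8) is
$$w+\nu y=e^y,\qquad w=\sum_{j}\sum_{i<T}(\alpha_{j,i+1}-\alpha_{j,i})v_{j,i},$$
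where $\nu\ge2\varepsilon/R$, with equality if $\|y\|<R$. Convexity gives $\langle w,y\rangle\ge H(s,y)-H(s,0)\ge-12Nbr$. If $\|y\|=R$, taking the inner product with $y$ would give $2\varepsilon R-12Nbr\le\varepsilon R$, which is false. Hence $\|y\|<R$ and $\|w\|\le3\varepsilon$. By the Cauchy–Schwarz inequality and the choice of $T$, we obtain
$$|\alpha_{j,i}-\alpha_{j,i'}|\le3\varepsilon\sqrt T\le\theta\gamma/24.\tag{9}$$
When $T=1$ the left side is zero, so the bound $\theta\gamma/24$ holds in that case too.

Suppose $\sigma_{j-1}=r$ and $\sigma_j<r$. The arguments of the links of stage $j$ sum to $3T\beta-B\sigma_j-T\beta>0$. One multiplier therefore equals $\gamma$, and (9) gives $B\alpha_{j,T}\ge2b$. Increasing $\sigma_j$ is feasible, so (8) implies
$$0\le\pi_{j,a_j}-B\alpha_{j,T}+A\alpha_{j+1,1}.\tag{10}$$

If $\sigma_j\ge(1-\theta)r$, then (S3) and $A\gamma=12b/\theta$ make the right side of (10) at most $-2b$.

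If $\sigma_j<(1-\theta)r$ and $j<N$, the arguments in stage $j+1$ have negative sum, so one of its multipliers vanishes. By (9), $A\alpha_{j+1,1}\le b/2$, and this also holds for $j=N$. By (S2), the right side of (10) is at most $b-2b+b/2<0$.

Both cases contradict (10). Induction from $\sigma_0=r$ gives $\sigma_N=r$.

**Step 3: a query reveals little.** Completing the square in (7) shows that the oracle answer at $x$ is determined by $x$ and by the minimizer and minimum value of
$$G(s,y)+\tfrac12\|s-\hat s\|^2+\tfrac12\|y-\hat y\|^2,\tag{11}$$
where $(\hat s,\hat y)$ is a function of $x$ that does not involve the random data.

Number the *items* $v_{1,1},\dots,v_{1,T-1},a_1,v_{2,1},\dots,a_N$ from $1$ to $NT$, and number the links in the same order. Link $k$ involves only items $k-1$ and $k$. Define $G_k$ by keeping the first $k$ links and replacing $S_j$ by $S=\{w\in[0,\tau]^D:\sum_aw_a\le r\}$ whenever $a_j$ has number greater than $k$. Then $G_k$ depends only on the first $k$ items.

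Call $k$ a *checkpoint* if item $k$ is a vector or if $T=1$. Say that $x$ *misses* a vector $v$ if
$$|\langle v,\hat y\rangle|\le\gamma\|\hat y\|/R',\qquad R'=R+\gamma\sqrt{NT}.$$
Say that $x$ misses $a_j$ if $(\operatorname{proj}_S\hat s_j)_{a_j}<\tau$.

*Claim.* If $k$ is a checkpoint and $x$ misses every item numbered at least $k$, then replacing $G$ by $G_k$ changes neither the minimizer nor the minimum of (11). Moreover, this minimizer has $\sigma_N<r$.

To prove the claim, let $(s,y)$ be the minimizer for $G_k$. Optimality gives $\hat y=(1+\nu)y+w$, where $\nu\ge0$ and $w$ is a combination of the $v_{j,i}$ with coefficients in $[-\gamma,\gamma]$. Hence $\|\hat y\|\le(1+\nu)R'$, and every missed vector satisfies $|\langle v,y\rangle|\le2\gamma$.

If $a_j$ has number greater than $k$, then $s_j=\operatorname{proj}_S\hat s_j$, so $\sigma_j<\tau$. If $T=1$, we must also treat item $k$, which is $a_k$. The row $s_k$ is the projection onto $S_k$ of a point within $B\gamma=4b$ of $\hat s_k$. The projections of $\hat s_k$ onto $S_k$ and $S$ coincide, because the extra constraint in $S$ is inactive. Thus $\sigma_k<\tau+4b\le r/2$.

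It follows that every omitted link has $z_{j,i-1}\le2\gamma$ and $z_{j,i}\ge-2\gamma$, so its argument is negative. The constraints added in $G_k$ are inactive as well. Hence $G=G_k$ near $(s,y)$, and convexity shows that $(s,y)$ also minimizes (11). The bounds above give $\sigma_N\le r/2$, proving the claim.

**Step 4: the probability estimate.** Let $k_1<\dots<k_J$ be the checkpoints. Then $J=N$ in case (i), and $J=N(T-1)\ge NT/2$ in case (ii). Take an algorithm with fewer than $J$ queries. Pad it to $J-1$ queries, and regard its output as query $J$.

Fix its random seed, and answer query $t$ using $G_{k_t}$. In this simulation, query $t$ depends only on items numbered less than $k_t$. Condition on those items. Each remaining index is uniform, so it fails to be missed with probability at most $r/(\tau D)$. Each remaining vector is uniform on the unit sphere of a subspace of dimension at least $D-NT$. By Chebyshev's inequality, it fails to be missed with probability at most $R'^2/(\gamma^2(D-NT))$.

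There are at most $(NT)^2$ pairs of a query and an item. For large $D$, the claim therefore applies to every query with probability at least $3/4$. On this event the simulation equals the true run, and by Step 2 the output is not stationary. Averaging over the seed gives an instance on which the success probability is at most $1/4$. Thus $\mathsf Q_\rho(\varepsilon)\ge J$, proving (i) and (ii).

**Step 5: part (iii).** We may assume $T:=\lfloor\sqrt{\Delta/160}/\varepsilon\rfloor\ge1$. Omit $s$, and use one stage with
$$\gamma=4\varepsilon\sqrt T,\quad\beta=5\gamma,\quad R=2\Delta/\varepsilon,\quad z_0=2T\beta,\quad z_i=\langle v_i,y\rangle\quad(i\in[T]).$$
The initial gap is at most $H(0)\le160\varepsilon^2T^2\le\Delta$. At a stationary point, the argument of Step 2 gives $\|w\|\le3\varepsilon$, where now $w=\sum_{i\le T}(\alpha_{i+1}-\alpha_i)v_i$ and $\alpha_{T+1}=0$. So every $\alpha_i\le3\varepsilon\sqrt T<\gamma$. No link has positive argument, and hence $z_T\ge T\beta>2\gamma$.

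All $T$ items are checkpoints. Steps 3 and 4 show that, after fewer than $T$ queries, the output has $|z_T|\le2\gamma$ with probability at least $3/4$. ∎

### B.5 Proof of Lemma 4.6

**Step 1: a nonconvex blow-up.** Take the sequences from Definition 4.2, put $r_k=y_k-x_k$, and define
$$f_k(t)=\frac{f(x_k+r_kt)-f(x_k)-p_kr_kt}{r_k^2}.$$
Then $f_k(0)=0$ and $f_k(t)\ge-\rho_0t^2/2$. With $u_k=x_k+p_k$, the level-one envelope of $f_k$ and its mapping $\Pi$ are
$$\phi_k(u)=\frac{\varphi(u_k+r_ku)-\varphi(u_k)-p_kr_ku}{r_k^2},\qquad\Pi^k_\rho(u)=\frac{\Pi_\rho(u_k+r_ku)-p_k}{r_k}.\tag{12}$$

Fix $\bar\rho\in(1,2-\rho_0)$. If $p\in\Pi^k_{\bar\rho}(u)$ and $x=u-p$, the subgradient inequality at the point $0$ gives $px\ge-\frac{\rho_0+\bar\rho}2x^2$. Hence $ux\ge(1-\frac{\rho_0+\bar\rho}2)x^2$, and
$$|x|,\ |p|\le K|u|\tag{13}$$
for a constant $K$ independent of $k$. In particular $|\phi_k'(u^\pm)|\le K|u|$, while $\phi_k(0)=0$. Pass to a subsequence along which $\phi_k\to\phi$ locally uniformly. Then $\phi-u^2/2$ is concave and $\phi'(0)=0$. Write $\mathcal D\phi(u)=[\phi'(u^+),\phi'(u^-)]$.

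Let $1\le\rho\le\bar\rho$, $p\in\Pi^k_\rho(u)$ and $x=u-p$. Let $x'$ attain the minimum defining $\phi_k(u)$. The subgradient inequality at $x'$ gives
$$f_k(x)+\tfrac12p^2\le\phi_k(u)+\tfrac{\rho-1}2(x-x')^2.$$
By (13), $|x-x'|\le2K|u|$. Using $x$ as a candidate in the definition of $\phi_k(u')$, we get
$$\phi_k(u')\le\phi_k(u)+p(u'-u)+\tfrac12(u'-u)^2+2(\rho-1)K^2u^2\quad\text{for all }u'.$$
Consequently:

(∗) Every limit of pairs $(u,p)$ with $p\in\Pi^k_\rho(u)$, as $k\to\infty$ and $\rho\to1$ with $\rho\ge1$, satisfies $p\in\mathcal D\phi(u)$.

The numbers $\ell_k=(p_k-q_k)/r_k$ lie in $[\ell,\rho_0]$, where the upper bound follows by adding the two subgradient inequalities. Also $-\ell_k\in\Pi_1^k(1-\ell_k)$. By (∗), the right derivative of $\phi$ is negative at some positive point. By right continuity, there is a differentiability point $v>0$ with $\phi'(v)=-2c<0$.

**Step 2: a switch for the limit.** Choose $w\in(0,v/4)$ with $\mathcal D\phi\le-c$ on $[v-w,v]$. Put $\theta=w/v$ and $b=\min\{w/16,\theta c/13\}$. Let $M\ge0$ be the supremum of $\phi'$ over its differentiability points in $[0,v]$. Then $\mathcal D\phi\le M$ on $[0,v]$.

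Choose a differentiability point $\bar u\in[0,v]$ with $\phi'(\bar u)\ge\max\{0,M-b/4\}$. Necessarily $\bar u<v-w$. Put $r=v-\bar u$ and $\bar p=M-b/2$, so that $\theta r\le w$ and $b\le r/16$. The mapping $\mathcal D\phi$ is continuous at $\bar u$. Hence, for some $\tau\in(0,r/4]$, every $\pi\in\mathcal D\phi(\bar u+t)-\bar p$ satisfies
$$\begin{aligned}\pi&\ge b/5&&\text{for }t\in[0,\tau],\\ \pi&\le b/2&&\text{for }t\in[0,r],\\ \pi&\le-c+b/2&&\text{for }t\in[(1-\theta)r,r].\end{aligned}\tag{14}$$

**Step 3: returning to $f$.** By (∗), (13) and compactness, there are $k_0$, $\rho_1\in(1,\bar\rho]$ and $\eta_0>0$ with the following property. For $k\ge k_0$, $t\in[0,r]$, $|e|\le\eta_0$ and $p\in\Pi^k_{\rho_1}(\bar u+t+e)$, the number $p-e-\bar p$ satisfies (14) up to an error $b/16$. For $|e|>\eta_0$, (13) bounds the error by $K'|e|$, with $K'>0$ independent of $k$. So the error is at most $b/16+K'|e|$ for every real $e$.

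Put $\eta=b/(16K')$. If $e\in\mathbb R^n$ and $\|e\|\le\eta\sqrt n$, then $\frac1n\sum_i|e_i|\le\eta$. The average of $n$ such numbers $p_i-e_i-\bar p$ therefore satisfies (14) up to an error $b/8$. Since $c\ge13b/\theta$, it obeys the three bounds in (S1)–(S3).

By (12), the base point $u_k+r_k\bar u$ and the slope $p_k+r_k\bar p$ define, for every $n$, a $\chi\eta$-switch of $f$. Here $\chi=r_k\sqrt n$, and the parameters are
$$\big(\chi r,\ \chi b,\ \theta,\ \chi^2E_1\big),\qquad E_1=r(Kv+|\bar p|+b).$$
Condition (S4) follows from $|\phi_k'|\le Kv$ on $[0,v]$.

Given $\varepsilon$, choose $k\ge k_0$ with $r_k\eta\le\varepsilon$, and then $n$ with $\varepsilon\le\chi\eta\le2\varepsilon$. This proves the lemma with $E_0=4E_1/\eta^2$. ∎

### B.6 Proofs of Theorem 4.7 and the Corollaries

**Proof of Theorem 4.7.** For the upper bound in (a), choose a finite $\rho'\in(L,\rho]$ below $\rho_*$. By Lemma 4.3, Theorem 4.1 applies at level $\rho'$, with $\kappa$ bounded away from zero. In (b) we have $\kappa=C_L\varepsilon/(2L)$ for small $\varepsilon$, or $\kappa=\Delta$ if $\varphi_L$ is convex. Theorem 4.1 gives the stated upper bounds. The upper bound in (c) is (5).

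For the lower bounds, normalize $L=1$.

(a) If $f$ is Lipschitz, its subgradients are bounded, so an affine tail makes $\Pi_\infty$ flat. Apply Lemma 4.5(iii).

(b) For $u$ far along the tail, points outside the tail have proximal cost growing quadratically in $u$, whereas $f(u)$ is affine. Thus $\Pi_1$ is flat. Choose a breakpoint $q$ with slope drop $c\in[C_1,2C_1]$, and set
$$n=1,\quad\bar u=q-3\varepsilon,\quad r=8\varepsilon,\quad\tau=\varepsilon,\quad\theta=\tfrac14,\quad b=\tfrac c{50},\quad\bar p=\varphi'(q^-)-\tfrac b2,\quad E=cr.$$
By (3), $\Pi_1(u)\subseteq[\varphi'(u^+),\varphi'(u^-)]$. Uniformly as $\varepsilon\to0$, a force equals $b/2+o(1)$ if $\bar u+t+e<q$. It equals $b/2-50b+o(1)$ if $\bar u+t+e>q$, and it lies between these values at $q$. Hence (S1)–(S4) hold for small $\varepsilon$. Lemma 4.5(ii) gives
$$\mathsf Q_1(\varepsilon)\ge\frac{\Delta}{32c\varepsilon}\Big\lfloor\frac{\sqrt{c/\varepsilon}}{1000}\Big\rfloor.$$

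(c) By Lemma 4.3, $f$ folds at any level $\rho_0\in(\rho_*,1)$. Lemmas 4.6 and 4.5(i) give $\mathsf Q_{\rho_1}(\varepsilon)\ge\Delta/(2E_0\varepsilon^2)$ for small $\varepsilon$. Monotonicity in $\rho$ completes the proof. ∎

**Verification of Example 1.2.** (1) For each interval $I$ of the partition, $\{u:\max P_\rho(u)\in I\}$ is an interval. On it $\varphi_\rho'(u^+)$ is nondecreasing, by (3) and monotonicity of the subgradients of $f|_I$. So $\varphi_\rho$ has finitely many convex pieces. After the cut points where it is differentiable are discarded, the remaining slope drops are positive.

(2) For the penalty (2), $P_\ell$ is soft thresholding at $\lambda/\ell$ on $(-a,a)$ and the identity outside $[-a,a]$. Thus $\varphi_\ell$ is a Huber function on $[-a,a]$ and is constant outside, with slope drops $\lambda$. Since $f+\ell x^2/2$ is convex, $\varphi_\rho$ is differentiable for $\rho>\ell$. It is also bounded and nonconstant, so it is not convex and hence not UPC. ∎

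**Proof of Corollary 4.8.** Convexity of $f+\ell x^2/2$ gives $\partial_\rho f=\partial_\infty f$ for $\rho\ge\ell$. Hence $\mathsf Q_\infty=\mathsf Q_L$ when $L\ge\ell$. The three cases are parts (a), (b) and (c) of Theorem 4.7. ∎

**Proof of Corollary 4.9.** The first statement follows from Example 1.2(1) and Theorem 4.7(a). Otherwise $f$ is $C^2$ near a point $x_0$ with $f''(x_0)<0$. Take $L$ large and replace $f$ by $f/L$. All subgradients are then small, and $x\mapsto x+f'(x)$ is a diffeomorphism on a fixed neighborhood of $x_0$. So $\Pi_\infty$ is single-valued and $C^1$ near $\bar u=x_0+f'(x_0)$, with derivative $-a\in[-1,0)$ at $\bar u$. Set
$$n=1,\quad r=\frac{1000\varepsilon}a,\quad\tau=\frac\varepsilon a,\quad\theta=\tfrac14,\quad b=10\varepsilon,\quad\bar p=f'(x_0)-5\varepsilon,\quad E=ar^2.$$
For small $\varepsilon$, every force at $t\in[0,r]$ is within $3\varepsilon$ of $5\varepsilon-at$. This gives (S1)–(S4), and $b\le r/16$. Lemma 4.5(i) and (5) yield $\mathsf Q_\infty(\varepsilon)=\Theta(\varepsilon^{-2})$. ∎
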